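# Capping for Differential Privacy at No Extra Cost

Claude

*Autonomous unpublished manuscript*

**Abstract—Cutting a dataset down to at most $n$ records normally doubles the privacy cost of the next query, because a new record can push an old one out. PINQ overlooked this factor for its Take operation, which led to an attack by Ebadi, Antignac and Sands. We ask whether the operation can be changed so that the original charge becomes correct, and how many records it can then keep. If the coins of the sampler are public, the best guarantee on large datasets is exactly $n/2$ records in expectation. The reason is a structure theorem: on a uniformly random dataset, every 1-stable sampler behaves like fair Bernoulli sampling from one of its own outputs. We also quantify what approximate privacy adds. If the coins are secret, we determine the optimum at every dataset size up to an additive $\sqrt n$. It is about $3n/4$ on $n$ records and about $n$ from $2n$ records onwards.**

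## 1. Introduction

Capping is the step of an analysis that replaces a dataset by a subset of at most $n$ records. In privacy-preserving systems it is shaped by three demands.

- **Resource limits.** Buffers and training batches have a fixed capacity, whereas the size of the dataset is private.
- **Contribution limits.** A join has bounded sensitivity only after the number of records per key has been bounded.
- **Simple accounting.** A framework such as PINQ [13] applies a transformation before it knows which queries will follow. The guarantee must therefore hold for every later query and every privacy level.

The obvious cap, `Take(n)`, keeps the first $n$ records. PINQ treated it as adding nothing to the cost of a query. Ebadi, Antignac and Sands [7] showed that it doubles the cost, and that choosing the $n$ records uniformly at random barely helps.

The usual remedy is to pay the factor of two. This paper studies the other remedy: *keep PINQ's charge and repair the operation*. We call a cap *free* if that charge is correct for it. Returning nothing is free, so the question is how much data a free cap can keep.

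We first give a simple free cap that fills half of its capacity (Section 3). We then prove that one half is optimal when the coins are public, and find the optimum when they are secret (Section 4). The main tool is the signed hypercube from Huang's proof of the Sensitivity Conjecture [10]. The definitions come first (Section 2), and the longer proofs are in the appendices.

## 2. Preliminaries

**Differential Privacy.** Records come from a countably infinite ordered universe. They carry identifiers, so a dataset is a finite set. We write $D+x$ and $D-x$ for insertion and deletion, and $\Delta$ for symmetric difference. Datasets $D,D'$ are *neighbours* if $|D\,\Delta\,D'|=1$.

**Definition 1** (Differential privacy). A mechanism $M$ is $(\epsilon,\delta)$-private if $\Pr[M(D)\in F]\le e^\epsilon\Pr[M(D')\in F]+\delta$ for all neighbours $D,D'$ and all events $F$. It is $\epsilon$-private if this holds with $\delta=0$.

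**Definition 2** (Stability [13]). A deterministic transformation $T$ is $c$-stable if $|T(D)\,\Delta\,T(D')|\le c$ for all neighbours $D,D'$.

**Caps.** A *sampler* has the form $RS(D)=T_\omega(D)\subseteq D$. Each $T_\omega$ is deterministic, and the seed $\omega$ is drawn independently of the data. The fair Bernoulli sampler $B_{1/2}$ returns a uniformly random subset of its input.

**Definition 3** (Cap and yield). A *cap of size $n$* is a sampler that never returns more than $n$ records. Its *yield* and *average yield* are

$$Y(N)=\inf_{|D|=N}\mathbb E|RS(D)|,\qquad \bar Y(m)=2^{-m}\sum_{N}\binom mN Y(N).$$

Thus $\bar Y(m)$ averages the yield over sizes near $m/2$. For every set $W$ of $m$ records, $\bar Y(m)\le\mathbb E|RS(B_{1/2}(W))|$.

**Definition 4** (Free caps). A cap is *free with secret coins* if $M\circ RS$ is $\epsilon$-private for every $\epsilon>0$ and every $\epsilon$-private $M$. It is *free with public coins* if this remains true when $\omega$ is released along with the answer.

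The first notion is probabilistic stability $\sigma(\epsilon)=\epsilon$ in the sense of [7]. The second applies when a seed is published, or is fixed once inside a system whose transformations are deterministic.

**Slack.** A cap has *slack $\delta$* if $\Pr_\omega[\,|T_\omega(D)\,\Delta\,T_\omega(D')|\ge2\,]\le\delta$ for all neighbours $D,D'$.

**Lemma 2.1.** *Fix $\epsilon>0$. If a cap has slack $\delta$, then $D\mapsto(\omega,M(T_\omega(D)))$ is $(\epsilon,\delta)$-private for every $\epsilon$-private $M$. Conversely, if this map is $(\epsilon,\delta)$-private for every such $M$, then the cap has slack $4\delta/(1-e^{-\epsilon})$.*

*Proof.* Fix neighbours $D,D'$, and call a seed bad if the two samples differ in at least two records. The first claim follows by conditioning on the seed.

For the converse, let $\beta$ be the probability of a bad seed. Let $M$ report, independently for each $x\in D\cup D'$, whether $x$ is in its input, telling the truth with probability $p=e^\epsilon/(1+e^\epsilon)$. This mechanism is $\epsilon$-private.

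Consider the event that the seed is bad and the reports on the first two differing records agree with $T_\omega(D)$. Its probability is $\beta p^2$ on $D$ and $\beta p^2e^{-2\epsilon}$ on $D'$. Hence $\beta p^2(1-e^{-\epsilon})\le\delta$, and $p^2\ge1/4$. □

There are countably many pairs of neighbours. A cap is therefore free with public coins exactly when almost every $T_\omega$ is 1-stable.

## 3. Capping in PINQ

**Why Take Is Not Free.** When a sampled record is deleted, Take fills its place with another record. No 1-stable sampler can do this.

**Lemma 3.1.** *Let $T$ be 1-stable with $T(D)\subseteq D$ for all $D$. If $x\in T(D)$, then $T(D-x)=T(D)-x$.*

*Proof.* The two samples differ in $x$, so they agree elsewhere. □

Repeating the lemma gives $T(D\setminus T(D))=\emptyset$. A deterministic free cap thus has yield zero at one of any $n+1$ consecutive sizes. A useful guarantee needs a seed.

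**The Parity Cap.** Algorithm 1 hashes the records into buckets and keeps one record from each bucket of odd size. Its seed is a function $h$ with independent uniform values in $\{1,\dots,n\}$. Apart from $h$, a streaming implementation stores one bit and one record per bucket.

**Algorithm 1** Parity cap

```
function ParityTake(D, n, h)
    K ← ∅
    for i ← 1, n do
        if {x ∈ D : h(x) = i} has odd size then
            add its least record to K
    return K
```

**Proposition 3.2.** *The parity cap is free with public coins, and*

$$Y(N)=\frac n2\Big(1-\big(1-\tfrac2n\big)^N\Big).$$

*Proof.* An insertion changes the parity of one bucket and leaves the other buckets untouched. The sample therefore gains or loses exactly one record. Each bucket is odd with probability $(1-(1-2/n)^N)/2$. □

For $n\ge2$, half of the capacity stays unused however much data is available.

## 4. Optimal Free Caps

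The parity cap raises three questions.

1) Can a cap with public coins use more than half of its capacity?
2) How much does a failure probability $\delta$ help?
3) What changes when the coins are secret?

### 4.1. From Stability to Bernoulli Sampling

We start with a theorem about all 1-stable samplers. It assumes no symmetry, no monotonicity and no bound on the sample size.

**Theorem 4.1** (Structure of 1-stable samplers). *Let $W$ be finite, and let $T:2^W\to2^W$ be 1-stable with $T(D)\subseteq D$ for all $D$. There are integers $c(S)\ge0$, for $S\subseteq W$, such that*

$$\#\{D\subseteq W:T(D)=K\}=\sum_{S\supseteq K}c(S)\qquad\text{for every }K\subseteq W.$$

*Consequently $T(B_{1/2}(W))$ has the same distribution as $B_{1/2}(S)$, for a random set $S$ that is always a possible output of $T$.*

*Proof.* View the subsets of $W$ as the vertices of a hypercube, and let $H=\mathbb R^{2^W}$. Following Huang [10], define a symmetric matrix $A$, supported on the edges, by

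$$A(D,D+z)=A(D+z,D)=(-1)^{|\{d\in D\,:\,d<z\}|}\qquad(z\notin D).$$

The four signs around any square multiply to $-1$. Hence the two paths between opposite corners of a square have opposite signs.

Give the edge $\{D,D'\}$ the label $x$ if $T(D)\,\Delta\,T(D')=\{x\}$. The label records the change in the *output*, which need not be the direction of the edge. By stability, $T$ takes the same value at both ends of an unlabelled edge.

Let $A_x$ keep the entries of $A$ on the edges labelled $x$ and be zero elsewhere. Let $P_K$ be the orthogonal projection onto the coordinates $D$ with $T(D)=K$. These matrices have three properties.

(i) *$A_xP_K=P_{K\Delta\{x\}}A_x$.* This restates the definition of the labels.

(ii) *$A_xA_y+A_yA_x=0$ for $x\ne y$.* The entry at $(D,D')$ can be nonzero only if $T(D)\,\Delta\,T(D')=\{x,y\}$ and $D,D'$ are opposite corners of a square. Each step changes the output by at most one record. So each of the two paths from $D$ to $D'$ has one edge labelled $x$ and one labelled $y$. Both paths are counted exactly once, and their signs cancel.

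(iii) *If $x\in K$, then $A_x$ is injective on $P_KH$.* Let $v\in P_KH$ and $T(D)=K$. By Lemma 3.1, the edge $\{D,D-x\}$ is labelled $x$. Every set in the support of $v$ contains $x$, and $D$ is the only neighbour of $D-x$ that contains $x$. Therefore $(A_xv)(D-x)=\pm v(D)$.

By (i) and (ii), $A_x^2$ commutes with every $P_K$ and every $A_y$. Let $Q_x$ be the orthogonal projection onto $(\ker A_x)^\perp$. It is a polynomial in $A_x^2$, so it commutes with every $P_K$, $A_y$ and $Q_y$. Thus $H$ is the orthogonal sum of the spaces

$$H_{S,K}=\{v\in P_KH:\ Q_xv=v\text{ for }x\in S,\ \ Q_xv=0\text{ for }x\notin S\}.$$

If some $x$ lies in $K\setminus S$, then $A_x$ vanishes on $H_{S,K}$, so $H_{S,K}=0$ by (iii).

If $x\in S$, then $A_x$ maps $H_{S,K}$ injectively into $H_{S,K\Delta\{x\}}$, and likewise in the other direction. The spaces $H_{S,K}$ with $K\subseteq S$ therefore have a common dimension $c(S)$. Computing $\dim P_KH$ gives the formula.

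Finally, set $\Pr[S]=c(S)2^{|S|-|W|}$. These numbers sum to one, and the formula says that the two distributions agree. If $c(S)>0$, the case $K=S$ shows that $S$ is an output. □

It follows that, for any weights on the records, the expected weight of $T(B_{1/2}(W))$ is at most half the largest weight of an output.

### 4.2. Public Coins

**Theorem 4.2.** *Every cap of size $n$ that is free with public coins satisfies, for all $m,N\ge1$:*

- *(a) $\bar Y(m)\le n/2$, and hence $\liminf_{N\to\infty}Y(N)\le n/2$;*
- *(b) $Y(N)\le\frac n2+\frac12\sqrt{n\ln(4N)}$;*
- *(c) $Y(N)\le\dfrac{n(N+2)}{N+n+1}$.*

*For $n\ge2$ the parity cap has $Y(N)\to n/2$, so (a) is optimal.*

*Proof.* Let $D=B_{1/2}(W)$ and $X=|RS(D)|$. Apply Theorem 4.1 to each seed. Since $|S|\le n$, the variable $X$ is stochastically dominated by $\mathrm{Bin}(n,1/2)$. This gives (a).

For (b), take $|W|=2N$, so that $\Pr[|D|=N]\ge1/\sqrt{4N}$. For $\lambda>0$, Jensen's inequality gives

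$$e^{\lambda(Y(N)-n/2)}\le\mathbb E\big[e^{\lambda(X-n/2)}\,\big|\,|D|=N\big]\le\sqrt{4N}\,e^{\lambda^2n/8}.$$

Now choose $\lambda=2\sqrt{\ln(4N)/n}$. Part (c) is proved in Appendix A.1. □

Parts (b) and (c) also cover datasets of size comparable to the cap. Let $N=tn$, with $t>0$ fixed and $n\to\infty$. The best value of $Y(N)/n$ then lies between $(1-e^{-2t})/2$ and $\min\{t/(1+t),1/2\}$. The ratio of these bounds is smallest at $t=1$, where it is $1-e^{-2}>0.86$. We have not determined the exact optimum in this range.

### 4.3. Public Coins with Approximate Privacy

With slack, we may use more than $n$ buckets and fall back on Take when too many are odd. Define

$$\tau(k)=\Pr[\mathrm{Bin}(k,1/2)>n],\qquad\kappa(\theta)=\max\{k:\tau(k)\le\theta\}\quad(0\le\theta<1).$$

On large datasets this strategy is optimal, up to a factor in $\delta$ that is polynomial in the dataset size.

**Theorem 4.3.** *Let $n\ge2$ and $0\le\delta<1$.*

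- *(a) Every cap of size $n$ with slack $\delta$ has $\bar Y(m)\le\frac12\kappa(8m^5\delta)+1$ whenever $8m^5\delta<1$.*
- *(b) Let $k=\kappa(\delta/4)$. The parity cap with $k$ buckets, followed by* `Take(n)`*, has slack $\delta$ and $Y(N)\ge\frac k2(1-e^{-2N/k}-\delta)$.*

The proof is in Appendix A.2. Part (a) uses a version of Theorem 4.1 in which the matrices only approximately anticommute.

If $8m^5\delta<2^{-n-1}$, the upper bound is $n/2+1$, so slack gains almost nothing. Suppose instead that $n\to\infty$ with $m\ge n^2$ and $\ln m\ll\ln(1/\delta)\ll n$. The usual binomial tail estimates then make the two bounds match, and the optimal average yield is

$$n-(1+o(1))\sqrt{n\ln(1/\delta)}.$$

### 4.4. Secret Coins

Secret coins remove the barrier at one half, with no slack. The optimal yield is described by

$$\varphi(N)=\begin{cases}N-\dfrac{N(N-1)}{4n-2}&\text{if }N\le2n,\\[4pt] n&\text{if }N\ge2n.\end{cases}$$

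This function is nondecreasing, is at most $\min\{N,n\}$, and satisfies

$$\varphi(N-1)=1+\Big(1-\frac2N\Big)\varphi(N)\qquad(1\le N\le2n).\tag{1}$$

Algorithm 2 nearly attains it. The algorithm pads a small dataset with dummies, samples, and then deletes the dummies one by one. Deleting an unsampled dummy forces no change, so the one permitted change is spent on enlarging the sample.

**Algorithm 2** Soft cap

```
function SoftTake(D, n)
    F ← D together with max(0, 2n − |D|) dummy records
    K ← uniform among all subsets of F of size at most n
    for each dummy d do
        F ← F − d
        if d ∈ K then
            K ← K − d
        else if |K| < n and K ≠ F then
            add a uniformly random element of F \ K to K
    return K
```

**Theorem 4.4.**

- *(a) Every cap of size $n$ that is free with secret coins has $Y(N)\le\varphi(N)$ for all $N$.*
- *(b) The soft cap is free with secret coins, and it also preserves $(\epsilon,\delta)$-privacy for all $\epsilon,\delta$. It has $Y(N)\ge\varphi(N)-\sqrt n$ for all $N$, and $Y(N)\ge n-\frac{n}{N-2n+1}$ for $N\ge2n$.*

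*Proof.* For (a), fix $D$ and $x\in D$, and put $f(K)=\mathbf 1[x\in K]-|K\cap(D-x)|$. This function is bounded and has sensitivity one. As $\eta\to0$, the mechanism that outputs 1 with probability $(1+\eta f(K))/2$, and 0 otherwise, is $(\eta+O(\eta^2))$-private.

The cap preserves this guarantee. Comparing first-order terms in $\eta$ gives $\mathbb Ef(RS(D))-\mathbb Ef(RS(D-x))\le1$, that is,

$$\mathbb E|RS(D-x)|\le1+\mathbb E|RS(D)|-2\Pr[x\in RS(D)].$$

Fix $2n$ records, and let $u_N$ be the average of $\mathbb E|RS(D)|$ over their subsets $D$ of size $N$. Averaging over $D$ and $x$ gives $u_{N-1}\le1+(1-2/N)u_N$.

Since $u_{2n}\le n$, downward induction with (1) gives $Y(N)\le u_N\le\varphi(N)$ for $1\le N\le2n$. The other sizes are immediate. Part (b) is proved in Appendix B. □

Part (a) uses arbitrarily small $\epsilon$. It concerns caps that serve every later query, and says nothing about caps tuned to one known $\epsilon$.

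Every mixture of 1-stable transformations has probabilistic stability $\sigma(\epsilon)=\epsilon$. Theorems 4.2 and 4.4 show that the converse fails: on large datasets the soft cap guarantees twice as many records as any such mixture can.

## 5. Related work

Ebadi, Antignac and Sands [7] found the flaw in Take and introduced probabilistic stability. They obtained the bound $\ln\frac{ne^{2\epsilon}+1}{n+1}$ for uniform sampling of $\min\{n,|D|\}$ records. Balle et al. [1] and Bun et al. [3] analyse further sampling designs. These works compute the cost of a given sampler. We fix the cost and optimise over all samplers.

The factor of two persists in recent truncation operators, such as that of Ding et al. [6]. Tumult Analytics [2] offers a 2-stable truncation for joins, and also a 1-stable rule that drops every key occurring more than once. Applied to $n$ hash buckets, the latter has yield $N(1-1/n)^{N-1}$, which peaks near $n/e$ and then tends to zero.

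For training batches, Chua et al. [5] charge overflow to $\delta$, an idea reused in Theorem 4.3(b). Ganesh [9] pays the doubled sensitivity only when overflow occurs. The closest recent work is by Feldman, McMillan and Talwar [8], who keep unit sensitivity under truncation by adding a random number of dummies. Their guarantee includes an additional privacy term for the masked count, which they also release. The soft cap uses dummies as well, but it releases no count and has no additional term. We know of no earlier optimality result for the yield of free caps.

The signed matrix is Huang's [10], and Mathews [12] explains it through Clifford algebras. Our step is to split it according to the changes in a sampler's output, and to observe that stability makes the pieces anticommute. The treatment of almost commuting operators in Appendix A.2 follows a style familiar from quantum information, as in [4]. Parities of hash buckets appear in the odd sketch of Mitzenmacher et al. [14]. Apart from its barrier, the size process of Algorithm 2 is a form of the cannibal urn [17].

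## 6. Conclusion

Take can be replaced by an operation for which PINQ's charge is correct. With public coins, the price on large datasets is exactly half of the capacity, and the parity cap pays no more. With secret coins, a single sampler is optimal up to $\sqrt n$ records at every dataset size, and its loss vanishes as the dataset grows.

Two questions remain open. One is whether the parity cap is asymptotically optimal among caps with public coins when $N/n$ is fixed. The other is the correct dependence on $m$ in Theorem 4.3(a).

## Appendix A.

### A.1. Public Coins on Small Datasets

*Proof of Theorem 4.2(c).* We use the Moon–Moser inequality [15], [11, §10]. If a graph on $v$ vertices has $k_s$ cliques of size $s$, then

$$\frac{k_{s+1}}{k_s}\ge\frac1{s^2-1}\Big(s^2\frac{k_s}{k_{s-1}}-v\Big)\qquad(s\ge2,\ k_s>0).$$

Suppose that $v\le m$ and that the largest clique has size $w\le n$. Put $r_s=sk_s/k_{s-1}$. The inequality says that $(v-r_{s+1})/s$ is nonincreasing for $1\le s\le w$. Its last value is $v/w\ge v/n$. Together with the trivial cases $s=0$ and $s>w$, this gives

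$$(s+1)k_{s+1}\le m\,(1-s/n)\,k_s\qquad(0\le s\le n).\tag{2}$$

Fix a 1-stable $T=T_\omega$ and a set $W$ of $m>N$ records. For $R\subseteq W$ with $T(R)=\emptyset$, call $K\subseteq W\setminus R$ *admissible* if $T(R\cup K)=K$. By Lemma 3.1, subsets of admissible sets are admissible. Moreover, each $D\subseteq W$ corresponds to exactly one such pair, namely $(R,K)=(D\setminus T(D),T(D))$.

Suppose that $|K|\ge3$ and that all proper subsets of $K$ are admissible. Put $J=T(R\cup K)\,\Delta\,K$. Stability gives $|J\,\Delta\,\{x\}|\le1$ for every $x\in K$. A nonempty $J$ would have to contain every $x\in K$, and then $|J-x|\ge2$, a contradiction. So $K$ is admissible.

For each $R$, the admissible sets are therefore the cliques of a graph to which (2) applies. Sum (2) over $s$ and over all $R$ of size $N-s$ with $T(R)=\emptyset$. Writing $u_N$ for the average of $|T(D)|$ over subsets of $W$ of size $N$, we get

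$$\binom m{N+1}u_{N+1}\le m\binom mN\Big(1-\frac{u_N}n\Big).$$

Averaging over seeds and letting $m\to\infty$ gives

$$\frac{Y(N+1)}{N+1}+\frac{Y(N)}n\le1.$$

Stability also gives $Y(N+1)\ge Y(N)-1$, and the claim follows. □

### A.2. Public Coins with Slack

**Lemma A.1.** *Let $|W|=m$, and let $T:2^W\to2^W$ satisfy $T(D)\subseteq D$ and $|T(D)|\le n$. Call $D$ good if $|T(D)\,\Delta\,T(D')|\le1$ for all its neighbours $D'\subseteq W$. Let $\gamma$ be the fraction of sets that are not good. Then there is a random set $S\subseteq W$ such that, for $D=B_{1/2}(W)$,*

$$\mathbb E|S|=2\,\mathbb E\big[\,|T(D)|\,\mathbf 1[D\text{ is good}]\,\big]\qquad\text{and}\qquad\mathbb E\,\tau(|S|)\le8m^3\gamma.$$

*Proof.* Identify $W$ with $\{1,\dots,m\}$, and take $A$ and $P_K$ from Theorem 4.1. We use the norm $\|X\|^2=2^{-m}\operatorname{tr}(X^{\mathsf T}X)$ and write $[X,X']=XX'-X'X$.

*Step 1: the matrices.* Let $G_x$ be the family of good sets $D$ with $x\in T(D)$. Let $A_x$ keep the entries of $A$ on the edges $\{D,D'\}$ with $D\in G_x$ and $T(D')=T(D)-x$. Property (i) still holds.

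Write $A_x=L+L^{\mathsf T}$, where $L$ consists of the columns indexed by $G_x$. The nonzero rows of $L$ lie outside $G_x$. For $v$ supported on $G_x$ and $D\in G_x$, the argument for (iii) gives $(Lv)(D-x)=\pm v(D)$. So $L$ has $|G_x|$ nonzero singular values, each at least one. Hence $A_x$ has rank $2|G_x|$, and its nonzero eigenvalues have absolute value at least one.

*Step 2: approximate anticommutation.* For $x\ne y$, put $\eta_{xy}=\|A_xA_y+A_yA_x\|$. A nonzero entry of this matrix joins opposite corners $D,D'$ of a square with $T(D)\,\Delta\,T(D')=\{x,y\}$. The two paths have opposite signs, so such an entry is $\pm1$. If all four corners are good, both paths are counted and the entry vanishes.

At most $\gamma2^m\binom m2$ squares have a corner that is not good. Each has four ordered pairs of opposite corners, and each such pair contributes to at most two ordered pairs $(x,y)$. Thus

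$$\sum_{x\ne y}\eta_{xy}^2\le4m^2\gamma.\tag{3}$$

*Step 3: projections and reflections.* Let $q(\lambda)=\mathbf 1[\lambda\ne0]$, and let $g(\lambda)$ be $-1$ for $\lambda<0$ and $1$ otherwise. Put

$$Q_x=q(A_x),\qquad V_x=g(A_x),\qquad U_x=V_xQ_x=Q_xV_x.$$

The matrix $V_x$ is orthogonal. The projection $Q_x$ is an even polynomial in $A_x$, so it commutes with each $P_K$. The matrix $U_x$ is an odd polynomial in $A_x$, so $U_xP_K=P_{K\Delta\{x\}}U_x$.

By Step 1, any two eigenvalues $\lambda,\mu$ satisfy $|q(\lambda)-q(\mu)|\le|\lambda+\mu|$ and $|g(\lambda)-g(\mu)|\le2|\lambda-\mu|$. Comparing entries in an orthonormal eigenbasis of $A_x$, and then in one of $A_y$, gives

$$\|[V_x,Q_y]\|\le2\|[A_x,Q_y]\|\le2\eta_{xy}.\tag{4}$$

*Step 4: the random set.* Let $Q_y^S$ be $Q_y$ if $y\in S$ and $I-Q_y$ otherwise. Put $\Pi_S=Q_m^S\cdots Q_1^S$. Every orthogonal projection $Q$ satisfies

$$\|QX\|^2+\|(I-Q)X\|^2=\|X\|^2=\|XQ\|^2+\|X(I-Q)\|^2.\tag{5}$$

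Removing factors from the two ends with (5) shows that $\Pr[S]=\|\Pi_S\|^2$ is a probability distribution. It also shows that $\Pr[x\in S]=\|Q_x\|^2=2|G_x|/2^m$. Summing over $x$ proves the first claim.

Put $a(S,K)=\|\Pi_SP_K\|=\|P_K\Pi_S\|$. Then $\sum_Ka(S,K)^2=\Pr[S]$, and $a(S,K)=0$ whenever $|K|>n$.

*Step 5: approximate symmetry.* For $x\in S$, let $\Pi_S^x$ be $\Pi_S$ with its factor $Q_x$ replaced by $U_x$. Write $K'=K\,\Delta\,\{x\}$. We have

$$\Pi_S^xP_K=P_{K'}\Pi_S^x,\qquad a(S,K)=\|V_x\Pi_SP_K\|,\qquad a(S,K')=\|P_{K'}\Pi_SV_x\|.$$

Therefore

$$|a(S,K)-a(S,K')|\le\|(V_x\Pi_S-\Pi_S^x)P_K\|+\|P_{K'}(\Pi_S^x-\Pi_SV_x)\|.$$

Let $C_{S,y}$ be $\Pi_S$ with its factor $Q_y^S$ replaced by $[V_x,Q_y^S]$. Telescoping gives

$$V_x\Pi_S-\Pi_S^x=\sum_{y>x}C_{S,y},\qquad\Pi_S^x-\Pi_SV_x=\sum_{y<x}C_{S,y}.$$

By (5) and (4), $\sum_S\|C_{S,y}\|^2=2\|[V_x,Q_y]\|^2\le8\eta_{xy}^2$. The triangle inequality in $\ell_2$ now gives

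$$\Big(\sum_{S\ni x}\sum_K\big(a(S,K)-a(S,K')\big)^2\Big)^{1/2}\le\sqrt8\sum_{y\ne x}\eta_{xy}.$$

Square this, sum over $x$, and use Cauchy–Schwarz and (3):

$$\sum_S\sum_{x\in S}\sum_K\big(a(S,K)-a(S,K\,\Delta\,\{x\})\big)^2\le32m^3\gamma.\tag{6}$$

*Step 6: using the cap.* The Poincaré inequality [16, Ch. 2] states that, for $f:2^S\to\mathbb R$ and uniform $J\subseteq S$,

$$\operatorname{Var}f\le\frac14\sum_{x\in S}\mathbb E\big(f(J)-f(J\,\Delta\,\{x\})\big)^2.$$

Apply it to $f(J)=a(S,K_0\cup J)$, where $K_0\subseteq W\setminus S$. This function vanishes on at least a fraction $\tau(|S|)$ of its domain. By Cauchy–Schwarz, $(\mathbb Ef)^2\le(1-\tau(|S|))\,\mathbb Ef^2$, so $\operatorname{Var}f\ge\tau(|S|)\,\mathbb Ef^2$.

Multiply by $2^{|S|}$ and sum over $K_0$ and $S$. By (6), $\mathbb E\,\tau(|S|)\le8m^3\gamma$. □

*Proof of Theorem 4.3(a).* The case $\delta=0$ follows from Theorem 4.2. Otherwise, apply Lemma A.1 to each seed. A union bound over neighbours gives $\mathbb E_\omega\gamma\le m\delta$, so $\mathbb E\,\tau(|S|)\le8m^4\delta$.

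Put $\theta=8m^5\delta$. Markov's inequality gives $\Pr[|S|>\kappa(\theta)]\le1/m$, and hence $\mathbb E|S|\le\kappa(\theta)+1$. Finally,

$$\bar Y(m)\le\tfrac12\mathbb E|S|+m\,\mathbb E_\omega\gamma\le\tfrac12\kappa(\theta)+\tfrac12+m^2\delta\le\tfrac12\kappa(\theta)+1.\qquad\square$$

*Proof of Theorem 4.3(b).* Let $X_N$ be the number of odd buckets after $N$ insertions. This is a Markov chain started at zero, which moves from $s$ to $s-1$ with probability $s/k$ and to $s+1$ otherwise.

Start a second copy $X'$ from $\mathrm{Bin}(k,1/2)$ conditioned on being even. Then $X'_N$ is distributed as $\mathrm{Bin}(k,1/2)$ conditioned on having the parity of $N$. Run the copies independently until they meet, and together afterwards. Their difference is even and changes by at most two per step, so $X_N\le X'_N$. Hence $\Pr[X_N>n]\le2\tau(k)\le\delta/2$.

The samples of two neighbours differ in one record unless one of them overflows. This gives slack $\delta$. Take removes at most $k\delta/2$ records in expectation, and Proposition 3.2 gives the stated yield. □

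## Appendix B.

### Privacy of the Soft Cap

*Proof.* We couple the outputs on $D+x$ and $D$ so that they always differ in at most one record. Applying the privacy inequality of $M$ to each coupled pair and averaging then proves both privacy claims in Theorem 4.4(b). Let $N=|D|$.

*Case $N<2n$.* Run the algorithm on $D$, and identify the last dummy with $x$. Just before the last iteration, $K$ is distributed as the output on $D+x$. The last iteration changes at most one record.

*Case $N\ge2n$.* There are no dummies. Put $b_s=\binom Ns$ and $Z_s=\sum_{i\le s}b_i$, with $Z_{-1}=0$. The outputs on $D$ and $D+x$ are uniform over $Z_n$ and $Z'=2Z_n-b_n$ sets respectively.

The ratio $Z_s/b_s=\sum_{j\ge0}b_{s-j}/b_s$ is nondecreasing in $s$, because each term is. Hence $\alpha_s=Z_sb_n/(b_sZ_n)$ lies in $[0,1]$ for $s\le n$.

Draw the output $K'$ for $D+x$, and define $K$ as follows.

- If $x\in K'$, let $K=K'-x$.
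- If $x\notin K'$ and $|K'|=s<n$, then with probability $\alpha_s$ let $K$ be $K'$ plus a uniformly random record of $D\setminus K'$.
- In every other case, let $K=K'$.

For $s<n$,

$$\Pr[|K|=s]=\frac1{Z'}\Big(2b_s-\frac{Z_sb_n}{Z_n}+\frac{Z_{s-1}b_n}{Z_n}\Big)=\frac{b_s}{Z_n}.$$

The remaining probability, $b_n/Z_n$, belongs to size $n$. By symmetry, $K$ is uniform given its size. It is therefore distributed as the output on $D$. □

### Yield of the Soft Cap

*Proof.* Let $X_N$ be the output size on $N$ records, and put $v_N=\mathbb E(X_N-\varphi(N))^2$.

*Case $N\le2n$.* The variable $X_{2n}$ is $\mathrm{Bin}(2n,1/2)$ conditioned on being at most $n$. The conditioning event has probability at least $1/2$ and carries half of the variance, so $v_{2n}\le n/2$.

At every stage of the algorithm, $K$ is uniform in $F$ given its size. Hence $X_{N-1}$ is distributed as $\min\{\tilde X,n,N-1\}$, where $\tilde X=X_N-1$ with probability $X_N/N$ and $\tilde X=X_N+1$ otherwise. Given $X_N$, the variable $\tilde X$ has mean $1+(1-2/N)X_N$ and variance at most one.

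Since $\varphi(N-1)\le\min\{n,N-1\}$, taking the minimum does not increase the distance to $\varphi(N-1)$. By (1), for $2\le N\le2n$,

$$v_{N-1}\le\Big(1-\frac2N\Big)^2v_N+1\le\Big(1-\frac1n\Big)v_N+1.$$

Downward induction gives $v_N\le n$ for $1\le N\le2n$, and $v_0=0$. Thus $\mathbb EX_N\ge\varphi(N)-\sqrt n$.

*Case $N\ge2n$.* Here $\Pr[X_N=s]$ is proportional to $\binom Ns$ for $s\le n$. The ratio $\binom{N+1}s/\binom Ns$ increases with $s$, so $\mathbb EX_N$ is nondecreasing in $N$. The bound $n-\sqrt n$ therefore persists.

Also, $\Pr[X_N=s-1]\le\rho\Pr[X_N=s]$ for $1\le s\le n$, where $\rho=n/(N-n+1)<1$. It follows that $\Pr[n-X_N\ge j]\le\rho^j$, and

$$n-\mathbb EX_N\le\frac{\rho}{1-\rho}=\frac n{N-2n+1}.\qquad\square$$
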